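# Transfer Learning in High-dimensional Semi-parametric Graphical Models from Many Small Heterogeneous Studies

Claude

*Autonomous unpublished manuscript*

Transfer learning for Gaussian copula graphical models has been analysed for a fixed number of auxiliary studies, each close to the target. We allow any number of studies, each with at least two observations and its own unknown margins, and we measure similarity through their average. We propose a linear programming algorithm, Meta-Copula-CLIME. It attains the rate of Trans-Copula-CLIME without that method's sample size and similarity restrictions, and its rate is never slower than the single-study rate. On the larger parameter space the error acquires a new term, governed by the between-study variance. We prove that no estimator avoids this term when the studies have any fixed size, although it is absent when the margins are known. We determine its order for studies of size two and, in an explicit range of parameters, for every other fixed size.

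## 1 Introduction

Functional connectivity between brain regions is commonly summarized by a graph whose edges mark conditional dependence. For a Gaussian vector this graph is the support of the precision matrix $\Omega$. In high dimensions it can be estimated by the graphical Lasso (Yuan and Lin, 2007) or by CLIME (Cai et al., 2011).

One site rarely has enough subjects, so it is natural to borrow data from others. Li et al. (2023) introduced Trans-CLIME and found the Gaussian minimax rate when the divergence matrices between studies are sparse. Zhao et al. (2026) treated sub-Gaussian studies that share most precision entries, with at least of order $\log p$ observations per study. Yang et al. (2027) let the informative Gaussian studies vary from edge to edge, assuming each is at least as large as the target.

Imaging data are often non-Gaussian, and their margins differ between sites. The Gaussian copula model (Liu et al., 2009, 2012; Xue and Zou, 2012) accommodates both features. He et al. (2022), the work closest to ours, combined it with Trans-CLIME by averaging the sine-transformed Kendall's tau matrices of the auxiliary studies. Each of these matrices is biased, and averaging many small studies does not remove the bias. This is an incidental parameter problem in the sense of Neyman and Scott (1948).

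In this article we determine what the unknown margins cost. Let $n$ and $N$ be the target and total auxiliary sample sizes. Let $h$ bound the divergence of the *average* auxiliary correlation matrix from the target, and let $v$ bound a weighted between-study variance. Our results are as follows.

1. A polynomial-time estimator attains the rate of He et al. with $h+v$ as the similarity parameter, for any number of studies and without knowing $h$, $v$ or the sparsity. On their parameter space $v\lesssim\min(h^2,1)$, so their rate holds with none of their growth conditions.
2. The dependence on $v$ is unavoidable. For studies of common size $m$, the additional minimax error is of order $v\min\{v,\sqrt{\log p/n}\}$ if $m=2$, and $v\min\{v,1/\sqrt n\}$ for each fixed $m\ge3$, in the ranges given in Section 4.
3. The additional error is negligible once every study has $2\log N/\log\log N$ observations.

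The lower bound rests on the fact, proved below, that no rank statistic of any finite sample is unbiased for the latent correlation. We are not aware of an earlier minimax analysis of this effect.

Section 2 recalls the model and the theorem of He et al. Section 3 presents the algorithm, Section 4 gives the upper and lower bounds, and Section 5 concludes. All proofs are in the Appendix. The article is theoretical and reports no numerical study.

## 2 Preliminaries

For a matrix $A$, let $A_j$ be its $j$-th column and $\|A\|_1=\max_j\|A_j\|_1$. The spectral, Frobenius and entrywise maximum norms are $\|A\|$, $\|A\|_F$ and $\|A\|_{\max}$. Let $\|A\|_{(d)}$ be the largest spectral norm of a principal submatrix of order at most $d$. We write $\circ$ for the entrywise product and $F[A]$ for a function applied entrywise. Constants $c,C$ depend only on the tuning constants and on $\kappa,M,\gamma$ below, while $c_m,C_m$ may also depend on $m$. Throughout, $p\ge3$ and $n\ge4$.

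### 2.1 Gaussian Copula distribution

**Definition 2.1.** For a correlation matrix $\Sigma$, write $X\sim\mathrm{NPN}(\Sigma)$ if $X=(g_1(Z_1),\dots,g_p(Z_p))^\top$, where $Z\sim N(0,\Sigma)$ and the margins $g_j$ are strictly increasing.

The graph of $X$ is the support of $\Omega=\Sigma^{-1}$. If $X'$ is an independent copy, then $\sigma=\operatorname{sign}(X-X')$ has the law of $\operatorname{sign}(Z)$, and
$$T:=\mathbb E\,\sigma\sigma^\top=\tfrac2\pi\arcsin[\Sigma].$$

### 2.2 Transfer learning in the Gaussian copula graphical model

The target study has $n$ observations with latent correlation matrix $\Sigma$. The informative auxiliary studies $\mathcal A=\{1,\dots,K\}$ have sizes $n_k$ and latent correlation matrices $\Sigma^{(k)}$. Put
$$N=\sum_kn_k,\quad\alpha_k=\frac{n_k}N,\quad\Sigma^{\mathcal A}=\sum_k\alpha_k\Sigma^{(k)},\quad\Delta^{(k)}=\Omega\Sigma^{(k)}-I,\quad\Delta^{\mathcal A}=\Omega\Sigma^{\mathcal A}-I.$$
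Let $\lambda_n=\min\{1,\sqrt{\log p/n}\}$, define $\lambda_N$ and $\lambda_{n+N}$ likewise, and set
$$\psi(x)=x\min(x,\lambda_n).$$

Theorem 4.1 of He et al. (2022) states that, for each fixed $j$, Trans-Copula-CLIME satisfies
$$\|\widehat\Omega_j-\Omega_j\|_2^2\vee p^{-1}\|\widehat\Omega-\Omega\|_F^2=O_P\Big(\frac{s\log p}N+\psi(h)\Big).\tag{2.1}$$
It assumes bounded eigenvalues, $s$-sparse columns of $\Omega$, $\|\Omega\|_1\le M$, $\|(\Sigma^{\mathcal A})^{-1}\|_1\le M$, and
$$\max_k\big(\|\Delta^{(k)}\|_1+\|\Delta^{(k)\top}\|_1\big)\le h,\tag{2.2}$$
$$s^2\log p=o(N),\quad h\lesssim s\sqrt{\log p/n}\lesssim1,\quad\psi(h)\lesssim\sqrt{\log p/N},\quad N\gtrsim n.\tag{2.3}$$
The constant in their concentration bound for the averaged matrix depends on $K$, and it has to. If every $n_k=2$ and every $\Sigma^{(k)}=\Sigma$, that matrix has expectation $T$ rather than $\Sigma$.

## 3 Methodology

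### 3.1 Rank-based estimator

Write $\sin(\pi x/2)=\sum_{l\ge1}b_lx^l$ and $R_r(x)=\sum_{l>r}b_lx^l$. In study $k$, form $r_k=\lfloor n_k/2\rfloor$ disjoint pairs of observations, with sign vectors $\sigma^{(k)}_1,\dots,\sigma^{(k)}_{r_k}$. For $J\subset\{1,\dots,r_k\}$, let $\sigma_J^{(k)}$ be the entrywise product of the vectors indexed by $J$. For $l\le r_k$, the matrix
$$U^{(k)}_l=\binom{r_k}{l}^{-1}\sum_{|J|=l}\sigma_J^{(k)}\sigma_J^{(k)\top}$$
is unbiased for $(T^{(k)})^{\circ l}$, where $T^{(k)}=\frac2\pi\arcsin[\Sigma^{(k)}]$. Its entries are normalized elementary symmetric polynomials, so they are computable in polynomial time.

We estimate the first $r_k$ terms of the sine series inside study $k$, and the remainder by pooling studies with the same number of pairs. For each nonempty group $\mathcal A_r=\{k:r_k=r\}$, put $\beta_r=\sum_{k\in\mathcal A_r}\alpha_k$ and $\widehat T_r=\beta_r^{-1}\sum_{k\in\mathcal A_r}\alpha_kU_1^{(k)}$. Define
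$$\widehat S^{\mathcal A}=\sum_k\alpha_k\sum_{l\le r_k}b_lU_l^{(k)}+\sum_r\beta_rR_r[\widehat T_r].$$

From the target, take two disjoint sets of $\lfloor n/4\rfloor$ disjoint pairs. On each set, average $\sigma\sigma^\top$ and apply $\sin(\pi x/2)$ entrywise. Call the results $\widehat S$ and $\widetilde S$.

### 3.2 Meta-Copula-CLIME algorithm

Fix tuning constants $c_1,c_2$, and put $a_n=4Mc_1\lambda_n$ and $a_N=4Mc_1\lambda_N$. Each column $j$ is treated separately.

**Step 1.** Solve the CLIME program
$$\min\|\omega\|_1\quad\text{subject to}\quad\|S\omega-e_j\|_\infty\le c_1\lambda,\quad\|\omega\|_1\le2M$$
for $(S,\lambda)=(\widehat S,\lambda_n)$ and $(\widehat S^{\mathcal A},\lambda_N)$. Call the solutions $\omega$ and $\omega^{\mathcal A}$. An infeasible program returns zero.

**Step 2.** Soft-threshold $\omega$ at level $a_n$ to get $\theta$, and $\omega^{\mathcal A}$ at level $a_N$ to get $z$. Let $\eta$ be the projection of $z$ onto the box $\{y:\|y-\omega\|_\infty\le a_n\}$.

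**Step 3.** With $u=\eta-\theta$ and $w=(\eta+\theta)/2$, set
$$\widehat\Omega_j=\begin{cases}\theta&\text{if }u^\top(\widetilde Sw-e_j)>c_2(\lambda_n\|u\|_2+\lambda_n^2),\\ \eta&\text{otherwise.}\end{cases}$$

**Remark 3.1.** Step 2 is a limited translation rule in the manner of Efron and Morris (1971). Step 3 replaces the held-out aggregation of Li et al. (2023), whose rank-based version He et al. left unanalysed. The margin in our test avoids the additive $1/n$ in the aggregation bound of Li et al.

## 4 Theoretical results

**Assumption A.** All observations are independent. Those of the target are i.i.d. $\mathrm{NPN}(\Sigma)$, and those of study $k$ are i.i.d. $\mathrm{NPN}(\Sigma^{(k)})$, with $n_k\ge2$. Each study has its own unknown margins.

**Assumption B.** The eigenvalues of $\Sigma$ and of every $\Sigma^{(k)}$ lie in $[1/\kappa,\kappa]$.

Define the between-study variance, discounted by study size, as
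$$\mathcal V=\max_j\sum_k\alpha_k\,\varepsilon_{r_k}\|\Sigma_j^{(k)}-\Sigma_j^{\mathcal A}\|_2^2,\qquad\varepsilon_r=\frac{(\pi/2)^r}{(r-1)!}.$$
The parameter space $\mathbb G(s,h,v)$ consists of the models satisfying Assumptions A and B with
$$\max_j\|\Omega_j\|_0\le s,\qquad\|\Delta^{\mathcal A}\|_1\le h,\qquad\mathcal V\le v.$$
Let $\mathbb G_M(s,h,v)$ be its subset with $\|\Omega\|_1\le M$. Put $\phi(\lambda)=\min(s\lambda^2,1)$ and
$$\mathcal R(x)=\min\{\phi(\lambda_n),\ \phi(\lambda_N)+\psi(x)\}.$$
Define $\mathcal R_1\le\mathcal R$ in the same way from $\phi_1(\lambda)=\min(s\lambda^2,\lambda)$.

**Theorem 4.1** (Convergence rate of Meta-Copula-CLIME). *Let $c_1,c_2$ be large enough, depending on $\kappa$ and $M$. For every model in $\mathbb G_M(s,h,v)$, with probability at least $1-1/p$,*
$$p^{-1}\|\widehat\Omega-\Omega\|_F^2\le\max_j\|\widehat\Omega_j-\Omega_j\|_2^2\le C\,\mathcal R_1(h+v).$$

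Under (2.2) we have $\|\Delta^{\mathcal A}\|_1\le h$ and $\|\Sigma^{(k)}_j-\Sigma_j\|_2=\|\Sigma\Delta_j^{(k)}\|_2\le\kappa h$. Hence $\mathcal V\le C\min(h^2,1)\le Ch$. Theorem 4.1 therefore gives the rate (2.1) for all columns at once and uniformly in $K$, without (2.3) and without a bound on $\|(\Sigma^{\mathcal A})^{-1}\|_1$.

The new rate can be much faster when the study effects cancel. Suppose $\Delta^{\mathcal A}=0$ and (2.2) holds with $h\le\lambda_n$. The term $h^2$ in (2.1) then becomes $h^4$, whatever the study sizes.

In Frobenius norm, the bound on $\|\Omega\|_1$ can also be removed, by an estimator that uses exhaustive search and knows $(s,h,v)$.

**Theorem 4.2.** *There are estimators $\widetilde\Omega$ with the following properties on $\mathbb G(s,h,v)$, each holding with probability at least $1-1/p$.*

*(i) For all study sizes, $p^{-1}\|\widetilde\Omega-\Omega\|_F^2\le C\,\mathcal R(h+v)$.*

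*(ii) If every $n_k=m\ge3$ and $N\ge n\log p$, then*
$$p^{-1}\|\widetilde\Omega-\Omega\|_F^2\le C_m\{\mathcal R(h)+v\min(v,n^{-1/2})\}.$$

The next theorem applies to all estimators, whether or not they are based on ranks.

**Theorem 4.3** (Minimax lower bounds). *Let $\kappa\ge4$, $M\ge2$, $\gamma\in(0,1)$, $2\le s\le p^{1-\gamma}$, $p\ge p_0(\gamma)$, $h\ge0$ and $0\le v\le1$. For every $K\ge1$,*
$$\inf_{\widehat\Omega}\sup_{\mathbb G(s,h,v)}\mathbb P\big(p^{-1}\|\widehat\Omega-\Omega\|_F^2\ge\mathcal L\big)\ge\tfrac12$$
*holds in each of the following cases.*

*(i) $\mathcal L=c\,\mathcal R(h)$, for all study sizes.*

*(ii) $\mathcal L=c\,\mathcal R(h+v)$, if every $n_k=2$.*

*(iii) $\mathcal L=c_m\{\mathcal R(h)+\min(v^2,v/\sqrt n,s/n)\}$, if every $n_k=m$.*

*The same bounds hold on $\mathbb G_M(s,h,v)$ with $\mathcal R_1$ in place of $\mathcal R$.*

Part (i) is the counterpart, for correlation matrices, of the Gaussian bound of Li et al. (2023). Parts (ii) and (iii) are the new ones. Meta-Copula-CLIME is thus adaptively minimax on $\mathbb G_M$ when all studies have size two, and for all study sizes when $v\lesssim h+N^{-1/2}$.

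Under the conditions of Theorem 4.3, the minimax rates on $\mathbb G(s,h,v)$ for studies of common size $m$ are as follows.

| Auxiliary studies | Minimax rate |
|---|---|
| known margins | $\mathcal R(h)$ |
| unknown margins, $m=2$ | $\mathcal R(h+v)$ |
| unknown margins, fixed $m\ge3$, $N\ge n\log p$, $v\le s/\sqrt n$ | $\mathcal R(h)+v\min(v,n^{-1/2})$ |
| unknown margins, $m\ge2\log N/\log\log N$ | $\mathcal R(h)$ |

For the first row, the pooled second moment matrix of the latent vectors satisfies (A.1) below with $B=0$. The proof of Theorem 4.2(i) then gives $\mathcal R(h)$, and the proof of Theorem 4.3(i) uses Gaussian margins only. For the last row, $\mathcal V\le C\max_k\varepsilon_{r_k}\le CN^{-1/2}$.

As an example, take $h=0$, $v=1$ and $s\ge\sqrt n$, and let $K\to\infty$. With known margins the error tends to zero. With unknown margins it stays at order $\lambda_n$ for $m=2$, and at order $n^{-1/2}$ for every fixed $m\ge3$, even though the auxiliary correlation matrices average exactly to the target.

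## 5 Conclusion

Study-specific margins cost nothing in rate when every study is close to the target, or when the studies are moderately large. When studies are small and heterogeneous, their variance acts as an extra divergence that only target data can correct.

Three questions remain open. For fixed $m\ge3$ outside the tabulated range, our bounds differ by up to a factor $\log p$. We do not know the slowest growth of $m$ that restores the rate for known margins. We also have no polynomial-time version of Theorem 4.2.

## Appendix A: Proofs of Main Theorems

Call a correlation matrix *regular* if its eigenvalues lie in $[1/\kappa,\kappa]$. Its off-diagonal entries are at most $1-1/\kappa$ in absolute value, and $\arcsin$ is bi-Lipschitz on that range. We use Schur's theorem: entrywise products of correlation matrices are correlation matrices, and $\|A\circ P\|\le\|A\|$ for every correlation matrix $P$.

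### A.1 Some useful lemmas

The first three lemmas serve the upper bounds. Lemma A.1(i) is due to Barber and Kolar (2018, Lemma 4.5), and part (ii) extends their conditioning argument.

**Lemma A.1.** *Let $\sigma=\operatorname{sign}(Z)$, where $Z\sim N(0,\Sigma)$ and $\Sigma$ is regular.*

*(i) $\mathbb E e^{u^\top\sigma}\le e^{C\|u\|_2^2}$ for all $u$.*

*(ii) If $W$ is symmetric with zero diagonal and $\|W\|\le c$, then $\mathbb E e^{\sigma^\top W\sigma-\mathbb E\sigma^\top W\sigma}\le e^{C\|W\|_F^2}$.*

**Lemma A.2.** *For fixed $u$, with probability at least $1-p^{-3}$,*
$$\|\widehat S-\Sigma\|_{\max}\le C_0\lambda_n,\qquad\|(\widehat S-\Sigma)u\|_\infty\le C(\lambda_n\|u\|_2+\lambda_n^2\|u\|_1).$$
*The same holds for $\widetilde S$.*

**Lemma A.3.** *Let $T_r=\mathbb E\widehat T_r$ and $V=\sum_r\varepsilon_r\sum_{k\in\mathcal A_r}\alpha_k(T^{(k)}-T_r)^{\circ2}$. Then $\|V\|_1\le C\mathcal V$. There is a deterministic symmetric matrix $B$ with $|B_{ij}|\le CV_{ij}$ and $\|B\|_1\le C_0\mathcal V$ such that, if $d\log p\le N$,*
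$$\mathbb P\big(\|\widehat S^{\mathcal A}-\Sigma^{\mathcal A}-B\|_{(d)}\le C\sqrt d\,\lambda_N\big)\ge1-p^{-3}.\tag{A.1}$$
*For every $N$, $\|\widehat S^{\mathcal A}-\Sigma^{\mathcal A}-B\|_{\max}\le C_0\lambda_N$ with probability at least $1-p^{-3}$.*

The other three lemmas serve the lower bounds. Pairing unbiased polynomial estimators with indistinguishable priors follows Lepski et al. (1999) and Cai and Low (2011). Lemma A.4 contrasts with the normal location-scale model, where the correlation has an unbiased estimator (Olkin and Pratt, 1958).

**Lemma A.4.** *Let $P_\rho$ be the law of the ranks of $m\ge2$ independent bivariate normal observations with correlation $\rho$. No function of these ranks has mean $\rho$ for all $\rho\in[-\frac12,\frac12]$. Moreover, there is a finitely supported law $\Pi$ on $[-\frac12,\frac12]$ with mean $\bar\rho>0$ and*
$$\int P_\rho\,d\Pi(\rho)=\int P_{-\rho}\,d\Pi(\rho).$$

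Below, the *auxiliary ranks* are the ranks of each variable within each auxiliary study.

**Lemma A.5.** *Let every $n_k=m$, and let $X$ be symmetric with zero diagonal and $\|X\|_1\le c_m$. There is a finitely supported prior on $(\Sigma^{(1)},\dots,\Sigma^{(K)})$ under which, surely, all eigenvalues lie in $[\frac14,4]$, $\Sigma^{\mathcal A}=I+X$ and $\mathcal V\le C_m\|X\|_1$. The resulting law $P_X$ of the auxiliary ranks satisfies*
$$\mathrm{KL}(P_X\|Q_X)\le C_m\,p\,\|X\|_1$$
*for a law $Q_X$ that depends only on the absolute values $|X_{ij}|$. If $m=2$, then $Q_X$ does not depend on $X$.*

**Lemma A.6.** *Let every $n_k=m$, and let the target have Gaussian margins. Consider finitely many points $\vartheta=(\Sigma,\Sigma^{(1)},\dots,\Sigma^{(K)})$, each with a label, and any test for the label. There are auxiliary margins, and a randomized test using only the target data and the auxiliary ranks, such that the success probabilities of the two tests differ by at most $1/4$ at every $\vartheta$.*

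The use of Ramsey's theorem in Lemma A.6 to force order invariance is borrowed from Moran et al. (1985).

### A.2 Proof of Theorem 4.1

Put $A=\Sigma^{\mathcal A}+B$, and work on the event that the two maximum norm bounds of Lemmas A.2 and A.3 hold. Take $c_1\ge2MC_0$.

We first recall the argument of Cai et al. (2011). Suppose $H$ is symmetric, $\|H^{-1}\|_1\le2M$ and $\|S-H\|_{\max}\le C_0\lambda$. Then $H^{-1}e_j$ is feasible in Step 1, and every feasible $y$ satisfies
$$\|y-H^{-1}e_j\|_\infty\le2M\|Hy-e_j\|_\infty\le2M(c_1\lambda+2MC_0\lambda)\le4Mc_1\lambda.\tag{A.2}$$
Also, soft-thresholding at level $a$ a number within $a$ of $x$ gives a number within $\min(|x|,2a)$ of $x$.

*The two candidates.* By (A.2) with $H=\Sigma$, the box in Step 2 contains $\Omega_j$. Hence
$$|\theta_i-\Omega_{ij}|\le\min(|\Omega_{ij}|,2a_n),\qquad|\eta_i-\Omega_{ij}|\le\min(|z_i-\Omega_{ij}|,2a_n).\tag{A.3}$$
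It follows that $\|\theta-\Omega_j\|_2^2\le C\phi_1(\lambda_n)$. Since $\|z\|_1\le2M$, it also follows that $\|u\|_1\le4M$ and $\|w\|_1\le3M$.

Suppose now that $h+MC_0v\le\frac12$. We have $\Omega A=I+G$ with $G=\Delta^{\mathcal A}+\Omega B$ and $\|G\|_1\le h+MC_0v$. So $A^{-1}=(I+G)^{-1}\Omega$ has $\|A^{-1}\|_1\le2M$, and $D=A^{-1}-\Omega=-GA^{-1}$ has $\|D\|_1\le C(h+v)$. By (A.2) with $H=A$,
$$|z_i-\Omega_{ij}|\le\min(|\Omega_{ij}|,2a_N)+2|D_{ij}|.$$
Together with (A.3), this gives
$$\|\eta-\Omega_j\|_2^2\le2\sum_i\min(\Omega_{ij}^2,4a_N^2)+8\sum_i\min(D_{ij}^2,a_n^2)\le C\{\phi_1(\lambda_N)+\psi(h+v)\}.\tag{A.4}$$

*The test.* With $\|y\|_\Sigma^2=y^\top\Sigma y$,
$$2u^\top(\Sigma w-e_j)=\|\eta-\Omega_j\|_\Sigma^2-\|\theta-\Omega_j\|_\Sigma^2.$$
The vector $u$ is independent of $\widetilde S$. For large $c_2$, Lemma A.2 therefore gives, for all $j$ with conditional probability at least $1-p^{-2}$,
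$$|u^\top(\widetilde S-\Sigma)w|\le c_2(\lambda_n\|u\|_2+\lambda_n^2).$$
If Step 3 selects $\theta$, then $\|\theta-\Omega_j\|_\Sigma\le\|\eta-\Omega_j\|_\Sigma$. If it selects $\eta$, then
$$\|\eta-\Omega_j\|_\Sigma^2\le\|\theta-\Omega_j\|_\Sigma^2+4c_2\lambda_n\big(\|\eta-\Omega_j\|_2+\|\theta-\Omega_j\|_2+\lambda_n\big),$$
so $\|\eta-\Omega_j\|_2^2\le C(\|\theta-\Omega_j\|_2^2+\lambda_n^2)$. As $\lambda_n^2\le\phi_1(\lambda_n)$, in both cases
$$\|\widehat\Omega_j-\Omega_j\|_2^2\le C\min\{\phi_1(\lambda_n),\|\eta-\Omega_j\|_2^2\}.$$

If $h+MC_0v\le\frac12$, conclude by (A.4). Otherwise $\psi(h+v)\ge c\lambda_n\ge c\phi_1(\lambda_n)$, and the first term of the minimum suffices. The failure probability is at most $2p^{-3}+p^{-2}\le1/p$. ∎

### A.3 Proof of Theorem 4.2

We first attain the bound $\phi(\lambda_N)+\psi(h+v)$. Every candidate below has loss at most $\kappa^2$, so we may assume $2s\log p\le N$. Work on the event (A.1) with $d=2s$.

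*Candidates from the auxiliary data.* Let $\mathcal P$ be the compact set of triples $(\Omega',\Sigma',B')$ such that $\Omega'^{-1}$ and $\Sigma'$ are regular, the columns of $\Omega'$ are $s$-sparse, and $B'$ is symmetric with $\|B'\|_1\le C_0v$. It contains $(\Omega,\Sigma^{\mathcal A},B)$. For matrices $D$ and $E$, let $(\Omega',\Sigma',B')$ minimize over $\mathcal P$
$$\|\Omega'\Sigma'-I-D\|_F+\|B'-E\|_F+\sqrt p\,\|\widehat S^{\mathcal A}-\Sigma'-B'\|_{(2s)},$$
and call $\Omega(D,E)=\Omega'$ a candidate. Let $q$ be the value of this criterion at $(\Omega,\Sigma^{\mathcal A},B)$.

Put $H=\Omega'-\Omega$ and $Z=\Sigma^{\mathcal A}+B-\Sigma'-B'$. Then
$$H\Sigma^{\mathcal A}=(\Omega'\Sigma'-\Omega\Sigma^{\mathcal A})+\Omega'(B'-B)+\Omega'Z.$$
By the triangle inequality, the first two terms have Frobenius norms at most $2q$ and $2\kappa q$, and $\|Z\|_{(2s)}\le2q/\sqrt p$. The vectors $\Omega_j'$ and $H_j$ are supported in a common set of size at most $2s$, so
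$$|\operatorname{tr}(\Omega'ZH)|\le\sum_j|\Omega_j'^\top ZH_j|\le2\kappa q\|H\|_F.$$
Thus $\kappa^{-1}\|H\|_F^2\le\operatorname{tr}(H\Sigma^{\mathcal A}H)\le Cq\|H\|_F$, and
$$\|\Omega(D,E)-\Omega\|_F^2\le C\big(\|\Delta^{\mathcal A}-D\|_F^2+\|B-E\|_F^2+ps\lambda_N^2\big).\tag{A.5}$$

Let $\mathcal N(x)$ be the set of matrices with entries in $\lambda_n\mathbb Z$ and $\|\cdot\|_1\le x$. It has at most $(2p+1)^{p\lfloor x/\lambda_n\rfloor}$ elements. Rounding toward zero approximates any matrix with $\|\cdot\|_1\le x$ by an element of $\mathcal N(x)$, with squared Frobenius error at most $p\psi(x)$.

Use the $L$ candidates indexed by $\mathcal N(h)\times\mathcal N(C_0v)$. By (A.5), one of them has loss at most $C\{s\lambda_N^2+\psi(h+v)\}$.

*Selection by the target.* Let $\widehat T$ be the average of $\sigma\sigma^\top$ over $\lfloor n/2\rfloor$ disjoint target pairs, and put $T(\Omega')=\frac2\pi\arcsin[\Omega'^{-1}]$. Let $\widetilde\Omega$ minimize $\|\widehat T-T(\Omega')\|_F$ over the candidates.

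The matrix $W=T(\Omega')-T$ has zero diagonal, and $\|W\|_F\asymp\|\Omega'-\Omega\|_F$. Also $\|W\|\le2\kappa$ by Schur's theorem, because the Taylor coefficients of $\frac2\pi\arcsin$ are nonnegative and sum to one. Apply Lemma A.1(ii) to a small constant multiple of $\pm W$. Conditionally on the auxiliary data, Chernoff's bound gives
$$\mathbb P\big(|\operatorname{tr}\{W(\widehat T-T)\}|>\tfrac14\|W\|_F^2+Ct/n\big)\le2e^{-t}.$$

The selection minimizes $\|W\|_F^2-2\operatorname{tr}\{W(\widehat T-T)\}$. Take $t=\log(2Lp^3)$ and a union bound. With probability at least $1-p^{-3}$,
$$\|\widetilde\Omega-\Omega\|_F^2\le C\min_{D,E}\|\Omega(D,E)-\Omega\|_F^2+C\,\mathbf 1\{L>1\}\frac{\log(2Lp^3)}n.\tag{A.6}$$
If $\lambda_n<1$, the last term is at most $Cp\psi(h+v)$, because $\lfloor x/\lambda_n\rfloor\lambda_n^2\le\psi(x)$. If $\lambda_n=1$ and $L>1$, then $\psi(h+v)\ge c$ and the desired bound is trivial.

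To attain $\phi(\lambda_n)$, use the target as its own single auxiliary study, with $h=v=0$. Then $L=1$, so no selection is needed. Choosing the construction with the smaller bound proves (i).

*Proof of (ii).* Three observations per study are enough to locate the large entries of $B$. Using the first three observations of study $k$, put
$$\chi^{(k)}_{ij}=\operatorname{sign}\{(x_{1i}-x_{2i})(x_{1j}-x_{2j})(x_{1i}-x_{3i})(x_{1j}-x_{3j})\}.$$
Esscher's (1924) formula for the variance of Kendall's tau under normality states, equivalently, that $\mathbb E\chi^{(k)}=F[T^{(k)}]$, where
$$F(\tau)=\tfrac19+\tau^2-\tfrac4{\pi^2}\,a(\pi\tau/2)^2,\qquad a(y)=\arcsin(\tfrac12\sin y).$$
Here $a'^2\le\frac14$ and $a''(y)=-3\sin y\,(4-\sin^2y)^{-3/2}$, so $aa''\le0$. Hence $F''=2-2a'^2-2aa''$ lies in $[\frac32,C]$.

There is now only one group $\mathcal A_r$. The matrix $J=K^{-1}\sum_kF[T^{(k)}]-F[T_r]$ therefore satisfies $c_mV_{ij}\le J_{ij}\le C_mV_{ij}$. Let $\widehat J=K^{-1}\sum_k\chi^{(k)}-F[\widehat T_r]$. Since $K\ge n\log p/m$, Hoeffding's inequality across studies gives $\|\widehat J-J\|_{\max}\le C_m'n^{-1/2}$ with probability at least $1-p^{-3}$.

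Let $\mathcal S=\{(i,j):\widehat J_{ij}\ge(C_m'+1)n^{-1/2}\}$. On this event each column of $\mathcal S$ has at most $k_0=\lfloor C_mv\sqrt n\rfloor$ elements, where we take $C_m\ge C_0$. Off $\mathcal S$ we have $|B_{ij}|\le C_mn^{-1/2}$.

Replace $\mathcal N(C_0v)$ by the matrices supported on $\mathcal S$ with entries in $n^{-1/2}\mathbb Z$ and $\|\cdot\|_1\le C_0v$. There are at most $\{2^{k_0}\binom{2k_0}{k_0}\}^p\le8^{pk_0}$ of them. One is within squared Frobenius distance $C_m\,pv\min(v,n^{-1/2})$ of $B$. Also $k_0/n\le C_mv\min(v,n^{-1/2})$.

As before, (A.5) and (A.6) now give loss at most $C_m\{\phi(\lambda_N)+\psi(h)+v\min(v,n^{-1/2})\}$, with failure probability at most $3p^{-3}$. Comparing with the target-only bound proves (ii). ∎

### A.4 Proof of Theorem 4.3

We use Fano's inequality in the following form. If $L\ge2^8$ laws satisfy $\mathrm{KL}(P_i\|Q)\le\frac18\log L$ for some common $Q$, then every test has average error at least $3/4$.

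Each family below has targets with pairwise separation $p^{-1}\|\Omega-\Omega'\|_F^2\ge ct\delta^2$. Applying Fano's inequality to the test that picks the target nearest to $\widehat\Omega$ gives a lower bound of order $t\delta^2$. We also use
$$\mathrm{KL}\{N(0,A)\,\|\,N(0,A')\}\le C\|A-A'\|_F^2\tag{A.7}$$
for matrices with eigenvalues in $[\frac14,4]$. Throughout, $\epsilon>0$ is a sufficiently small constant, which in (iii) depends on $m$.

*A family of targets.* Let $1\le t\le s-1$ and $d=\lfloor p/(2t)\rfloor$. Take $t$ left and $t$ right blocks of $d$ vertices each, leaving any other vertices isolated. Join every left block to every right block by a perfect matching. Such a graph has $\ell=t^2d\ge pt/4$ edges.

There are at least $(d/e)^\ell$ such graphs, and at most $2^\ell d^{\ell/2}$ of them share $\ell/2$ or more edges with a given one. Greedy selection gives $L$ graphs, any two sharing fewer than $\ell/2$ edges, with
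$$\log L\ge\ell\log\{\sqrt d/(2e)\}\ge cpt\log p.$$

By Theorem 5.3 of Marcus et al. (2015), every $t$-regular graph with $t\ge2$ has a signed adjacency matrix whose eigenvalues are at most $2\sqrt{t-1}$. Bipartite spectra are symmetric, so each selected graph has a signed adjacency matrix $G$ with $\|G\|\le2\sqrt t$. This is also true for $t=1$.

For $\delta\sqrt t\le\frac18$, let $\Theta=I+\delta G$, let $\Lambda$ be the diagonal part of $\Theta^{-1}$, and put $\Omega_G=\Lambda^{1/2}\Theta\Lambda^{1/2}$. Then $\Sigma_G=\Omega_G^{-1}$ is a correlation matrix. The identity $\Theta^{-1}=I-\delta G+\delta^2G\Theta^{-1}G$ gives $0\le\Lambda_{ii}-1\le\frac43t\delta^2$. Hence $\Sigma_G$ has eigenvalues in $[\frac14,4]$, the columns of $\Omega_G$ are $s$-sparse, and
$$\|\Omega_G-I\|_1\le2t\delta,\qquad\|\Sigma_G-I\|_F^2\le Cpt\delta^2.$$
The differing supports give the required separation.

Let $t_*(\lambda)=\min(s-1,\lfloor\lambda^{-2}\rfloor)$, so that $t_*(\lambda)\lambda^2\ge\phi(\lambda)/2$. For $\mathbb G_M$, use $\lfloor\lambda^{-1}\rfloor$ in place of $\lfloor\lambda^{-2}\rfloor$ and $\phi_1$ in place of $\phi$. All the choices below then have $\|\Omega\|_1\le2$.

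*Proof of (i).* Use Gaussian margins. First let every study have correlation matrix $\Sigma_G$, with $\delta=\epsilon\lambda_{n+N}$ and $t=t_*(\lambda_{n+N})$. The divergence from standard normal data is at most $C\epsilon^2pt\log p$. This gives the bound $c\phi(\lambda_{n+N})$.

Next, for $x>0$, put
$$\delta=\epsilon\min(x,\lambda_n),\qquad t=\min\{t_*(\lambda_n),\max(1,\lfloor x/\lambda_n\rfloor)\}.\tag{A.8}$$
Then $t\delta\le\epsilon x$ and $t\delta^2\ge c\min\{\phi(\lambda_n),\psi(x)\}$. If $h>0$, take $x=h$, $\Sigma=\Sigma_G$ and $\Sigma^{(k)}=I$. Then $\|\Delta^{\mathcal A}\|_1\le h$ and $\mathcal V=0$. Only the target contributes to the divergence, which is again at most $C\epsilon^2pt\log p$. Part (i) follows, since
$$\mathcal R(h)\le2\phi(\lambda_{n+N})+\min\{\phi(\lambda_n),\psi(h)\}.$$

*Proof of (ii).* Assume $v>0$ and use (A.8) with $x=v$. Let $\Sigma=\Sigma_G$ and $X=\Sigma_G-I$. The Neumann series gives $\|X\|_1\le4t\delta\le4\epsilon v$. Draw the auxiliary matrices from the prior of Lemma A.5. Every point in its support has $\Delta^{\mathcal A}=0$ and $\mathcal V\le v$.

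Since $m=2$, the reference law $N(0,I)^{\otimes n}\otimes Q_X$ is the same for all $G$. The joint law of the target data and the auxiliary ranks has divergence from it at most
$$Cnpt\delta^2+Cpt\delta\le C\epsilon pt\log p\le\tfrac18\log L.$$
So tests based on these data have average error at least $3/4$. By Lemma A.6, any test based on all the data has error at least $1/2$ at some point, for suitable margins. This gives the bound $c\min\{\phi(\lambda_n),\psi(v)\}$. Combine it with (i) and $\psi(h+v)\le4\psi(h)+4\psi(v)$.

*Proof of (iii).* Assume $v>0$ and put
$$\delta=\epsilon\min(v,n^{-1/2}),\qquad t=\min\{\lfloor s/2\rfloor,\max(1,\lfloor v\sqrt n\rfloor)\}.$$
Fix a disjoint union of $\lfloor p/(2t)\rfloor$ complete bipartite graphs with $t$ vertices on each side. It has $\ell\ge pt/4$ edges. By the Varshamov–Gilbert bound there are $L\ge2^{\ell/8}$ signings at pairwise Hamming distance at least $\ell/8$.

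For each signed adjacency matrix $G$, let $X=\delta G$ and $\Sigma=I+X$. Then $\|X\|_1=t\delta\le\epsilon v$. The matrix $\Omega$ is block diagonal with blocks of size at most $s$, and the required separation holds.

Draw the auxiliary matrices from the prior of Lemma A.5. The values $|X_{ij}|$ do not depend on the signing, so neither does $Q_X$. The divergence is at most
$$Cnpt\delta^2+C_mpt\delta\le C_m\epsilon pt\le\tfrac18\log L.$$
Lemma A.6 now gives a lower bound of order $t\delta^2\ge c_m\min(v^2,v/\sqrt n,s/n)$. Combine it with (i). ∎

### A.5 Proof of useful lemmas

**Proof of Lemma A.1.** Write $Z=(\Sigma-I/\kappa)^{1/2}Y+\kappa^{-1/2}Y'$ with $Y,Y'$ independent and standard normal. The vector
$$\mu=\mathbb E(\sigma\mid Y)=2\Phi[\sqrt\kappa(\Sigma-I/\kappa)^{1/2}Y]-1$$
has mean zero and is a $\kappa$-Lipschitz function of $Y$. Given $Y$, the coordinates of $\xi=\sigma-\mu$ are independent and centered, so Hoeffding's lemma gives $\mathbb E(e^{u^\top\xi}\mid Y)\le e^{\|u\|_2^2/2}$. The Maurey–Pisier inequality (Pisier, 1986),
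$$\mathbb E e^{f(Y)-\mathbb Ef(Y)}\le\mathbb E e^{(\pi^2/8)\|\nabla f(Y)\|_2^2},$$
gives $\mathbb Ee^{u^\top\mu}\le e^{C\|u\|_2^2}$. This proves (i).

Let $\zeta$ be $\mu$ or $\xi$, let $Y''$ be an independent standard normal vector, and fix a constant $C'$. If $\|W\|$ is small enough, then
$$\mathbb Ee^{C'\|W\zeta\|_2^2}=\mathbb Ee^{\sqrt{2C'}\,Y''^\top W\zeta}\le\mathbb Ee^{C\|WY''\|_2^2}\le e^{2C\|W\|_F^2}.\tag{A.9}$$
Since $W$ has zero diagonal,
$$\sigma^\top W\sigma-\mathbb E\sigma^\top W\sigma=(\mu^\top W\mu-\mathbb E\mu^\top W\mu)+2\mu^\top W\xi+\xi^\top W\xi.$$
By Hölder's inequality it suffices to bound the exponential moment of three times each term.

For the first two terms, the Maurey–Pisier inequality and Hoeffding's lemma respectively give the bound $\mathbb Ee^{C'\|W\mu\|_2^2}$. For the third, apply decoupling conditionally on $Y$ (Vershynin, 2018, Theorem 6.1.1). With a conditionally independent copy $\xi'$,
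$$\mathbb Ee^{3\xi^\top W\xi}\le\mathbb Ee^{12\xi^\top W\xi'}\le\mathbb Ee^{72\|W\xi\|_2^2}.$$
Now (A.9) proves (ii). ∎

**Proof of Lemma A.2.** Both bounds are trivial if $\lambda_n=1$. Otherwise let $\widehat T$ be the average from which $\widehat S$ is formed. Hoeffding's inequality gives $\|\widehat T-T\|_{\max}\le C\lambda_n$, and hence the first bound. By Taylor's theorem,
$$\{(\widehat S-\Sigma)u\}_i=\sum_lu_l^{(i)}(\widehat T-T)_{il}+O(\lambda_n^2\|u\|_1),\qquad u^{(i)}_l=\tfrac\pi2\cos(\tfrac\pi2T_{il})u_l.$$
The sum is a centered mean of $\lfloor n/4\rfloor$ independent copies of $\sigma_i\,\sigma^\top u^{(i)}$. By Lemma A.1(i), this variable has sub-Gaussian norm at most $C\|u\|_2$. A union bound over $i$ finishes the proof. ∎

**Proof of Lemma A.3.** Since $|b_l|\le(\pi/2)^l/l!$,
$$\sum_{l>r}l|b_l|\le\sum_{l>r}l(l-1)|b_l|\le C\varepsilon_r.\tag{A.10}$$
Define
$$B=\sum_r\sum_{k\in\mathcal A_r}\alpha_k\big(R_r[T_r]-R_r[T^{(k)}]\big).$$
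Expand each entry around $T_r$. The linear terms cancel within each group, so (A.10) gives $|B_{ij}|\le CV_{ij}$. A weighted mean minimizes the weighted sum of squares, so replacing $T_r$ by $\frac2\pi\arcsin[\Sigma^{\mathcal A}]$ can only increase $V_{ij}$. The Lipschitz property of $\arcsin$ then gives $\|V\|_1\le C\mathcal V$.

Put $Y_l=\sum_{k:r_k\ge l}\alpha_k(U_l^{(k)}-\mathbb EU_l^{(k)})$ and $Y'_r=\beta_r(\widehat T_r-T_r)$. Then
$$\widehat S^{\mathcal A}-\Sigma^{\mathcal A}-B=\sum_lb_lY_l+\sum_r\beta_r\big(R_r[\widehat T_r]-R_r[T_r]\big).$$
We treat the second sum by Schur's theorem, a device also used by Wegkamp and Zhao (2016). Both $\widehat T_r$ and $T_r$ are correlation matrices, and
$$\widehat T_r^{\circ l}-T_r^{\circ l}=(\widehat T_r-T_r)\circ\sum_{i=0}^{l-1}\widehat T_r^{\circ i}\circ T_r^{\circ(l-1-i)}.$$
With (A.10), this gives
$$\|\widehat S^{\mathcal A}-\Sigma^{\mathcal A}-B\|_{(d)}\le\sum_l|b_l|\,\|Y_l\|_{(d)}+C\sum_r\varepsilon_r\|Y_r'\|_{(d)}.\tag{A.11}$$

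Fix a unit vector $u$. Conditioning on all factors but one shows that $\sigma_J^{(k)}$ satisfies Lemma A.1(i). So $(u^\top\sigma_J^{(k)})^2$ is sub-exponential, uniformly in $J$.

By Hoeffding's (1963) representation, $u^\top U_l^{(k)}u$ is an average of means of $q_k=\lfloor r_k/l\rfloor$ independent such variables. Since $\alpha_k/q_k\le6l/N$, Jensen's inequality and independence across studies give
$$\mathbb Ee^{x\,u^\top Y_lu}\le e^{Cx^2l/N}\qquad\text{for }|x|\le cN/l.$$
Hence $|u^\top Y_lu|\le C(\sqrt{lt/N}+lt/N)$ with probability at least $1-2e^{-t}$. The same bound with $l=1$ holds for $Y_r'$.

Take $\frac14$-nets of the unit spheres of the coordinate subspaces of dimension $\min(d,p)$, with at most $(9p)^d$ points in total. Choose $t=C'ld\log p$ for $Y_l$ and $t=C'rd\log p$ for $Y_r'$. With probability at least $1-p^{-3}$, for all $l$ and $r$,
$$\|Y_l\|_{(d)}\le Cl^2\sqrt d\,\lambda_N,\qquad\|Y_r'\|_{(d)}\le Cr\sqrt d\,\lambda_N.$$
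As $\sum l^2|b_l|$ and $\sum r\varepsilon_r$ are finite, (A.11) gives (A.1). The maximum norm bound is the case $d=2$. It is trivial if $2\log p>N$, because all entries are bounded. ∎

**Proof of Lemma A.4.** A rank pattern is an event $\{x\in\mathcal C,\ y\in\mathcal C'\}$. Each of $\mathcal C,\mathcal C'\subset\mathbb R^m$ is an intersection of $m-1$ half-spaces through the origin. After rescaling both variables by $\sqrt{1-\rho^2}$, its probability is
$$P(\rho)=\frac{(1-\rho^2)^{m/2}}{(2\pi)^m}\int_{\mathcal C}\int_{\mathcal C'}e^{-\|x\|_2^2/2-\|y\|_2^2/2+\rho x^\top y}\,dy\,dx.$$
This formula defines an analytic function on the strip $|\operatorname{Re}\rho|<1$.

Let $f(x)=\int_{\mathcal C'}e^{-\|y\|_2^2/2+\mathrm ix^\top y}dy$. By M. Riesz's theorem, the indicator of a half-space is a bounded Fourier multiplier on $L^q(\mathbb R^m)$ for $1<q<\infty$ (Stein, 1970). The function $f$ is the image of a Gaussian function under $m-1$ such multipliers, so $f\in L^q$. Choose $q=2m/(2m-1)$. For $t\ge1$, Hölder's inequality gives
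$$|P(\mathrm it)|\le C_mt^m\int e^{-\|x\|_2^2/2}|f(tx)|\,dx\le C_mt^{m-m/q}=C_m\sqrt t.$$

Let $\mathcal F$ be the linear span of the finitely many pattern probabilities. If an element of $\mathcal F$ equalled $\rho$ on $[-\frac12,\frac12]$, it would equal $\rho$ on the whole strip. Its modulus at $\mathrm it$ would then be $t$, contradicting the last display. This proves the first claim.

Point evaluations span the dual of the finite-dimensional space $\mathcal F+\mathbb R\rho$. So some finitely supported signed measure $\nu$ on $[-\frac12,\frac12]$ annihilates $\mathcal F$ and has $\int\rho\,d\nu>0$. Reversing one ranking shows that $\mathcal F$ is invariant under $\rho\mapsto-\rho$. Subtracting from $\nu$ its reflection, we may therefore assume that the negative part of $\nu$ is the reflection of its positive part. The normalized positive part is the required $\Pi$. ∎

**Proof of Lemma A.5.** Take $\Pi$ and $\bar\rho$ from Lemma A.4. Form a multigraph with $n_{ij}=\lfloor K|X_{ij}|/\bar\rho\rfloor$ copies of the edge $\{i,j\}$. Its maximum degree is at most $K\|X\|_1/\bar\rho\le K/2$. Greedy edge colouring therefore splits it into $K$ matchings, some possibly empty. Fix the colouring as a function of $(|X_{ij}|)$.

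For each edge $\{i,j\}$ of matching $k$, draw $\rho\sim\Pi$ independently and set $X^{(k)}_{ij}=X^{(k)}_{ji}=\rho\operatorname{sign}(X_{ij})$. All other entries of $X^{(k)}$ are zero. Put
$$\bar X=K^{-1}\sum_kX^{(k)},\qquad\Xi=X-\bar X,\qquad\Sigma^{(k)}=I+X^{(k)}+\Xi.$$
Then $\Sigma^{\mathcal A}=I+X$ exactly. We have $\|X^{(k)}\|\le\frac12$ and $\|\Xi\|_1\le\{1+1/(2\bar\rho)\}\|X\|_1\le\frac14$, which gives the eigenvalue bounds. Also,
$$K^{-1}\sum_k\|\Sigma_j^{(k)}-\Sigma_j^{\mathcal A}\|_2^2\le K^{-1}\sum_k\|X_j^{(k)}\|_2^2\le\|X\|_1/(4\bar\rho).$$

Let $Q_X$ be the law of the auxiliary ranks when $\Sigma^{(k)}$ is replaced by $I+X^{(k)}$. Under $Q_X$, the matched pairs and unmatched variables of all studies are mutually independent. By Lemma A.4, each matched pair has rank law $\int P_\rho\,d\Pi$, whatever the sign of $X_{ij}$. So $Q_X$ depends only on $(|X_{ij}|)$.

If $m=2$, this pair law is invariant under reversing either ranking, so it is uniform on the four patterns. Then $Q_X$ is uniform for every $X$.

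It remains to bound the effect of $\Xi$. Its entries satisfy
$$\mathbb E\,\Xi_{ij}^2\le\Big(|X_{ij}|-\frac{\bar\rho\,n_{ij}}K\Big)^2+\frac{n_{ij}}{4K^2}\le\frac{C_m|X_{ij}|}K.$$
Joint convexity of the divergence, data processing and (A.7) now give
$$\mathrm{KL}(P_X\|Q_X)\le CmK\,\mathbb E\|\Xi\|_F^2\le C_m\,p\,\|X\|_1.\qquad∎$$

**Proof of Lemma A.6.** List the $Kp$ pairs (study, variable) in a fixed order. Take a set $\mathcal I$ of $Kpm$ positive integers and an array $\mathsf r$ of auxiliary ranks. Let $a(\mathcal I,\mathsf r)$ be the data array that gives the smallest $m$ elements of $\mathcal I$ to the first pair, in the order prescribed by $\mathsf r$, the next $m$ to the second pair, and so on.

Let $U$ be an independent array of independent uniform variables on $[0,1)$. Let $F_{\vartheta,\mathsf r}(\mathcal I)$ be the probability that the given test returns the label of $\vartheta$ when the target data follow $\vartheta$ and the auxiliary data are $a(\mathcal I,\mathsf r)+U$.

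Colour $\mathcal I$ by the vector $(\lfloor8F_{\vartheta,\mathsf r}(\mathcal I)\rfloor)_{\vartheta,\mathsf r}$. There are finitely many colours. By Ramsey's theorem there is an infinite set $\mathcal H$ of positive integers whose subsets of size $Kpm$ all have the same colour. Fix one such subset $\mathcal I_0$. The new test applies the given test to the target data and $a(\mathcal I_0,\mathsf r)+U$, where $\mathsf r$ is the observed rank array.

To choose the margins, give consecutive blocks of $L$ elements of $\mathcal H$ to the $Kp$ pairs. For a block $a_0<\dots<a_{L-1}$, use the strictly increasing margin
$$g(z)=a_{\lfloor L\Phi(z)\rfloor}+L\Phi(z)-\lfloor L\Phi(z)\rfloor.$$

The joint density of all the variables $\Phi(Z)$ is integrable, so its averages over grid cubes of side $1/L$ converge to it in $L^1$. As $L\to\infty$, the fractional parts of the data can therefore be replaced by an independent $U$, at a total variation cost $o(1)$.

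With probability $1-o(1)$ the integer parts are all distinct. They then equal $a(\mathcal I,\mathsf r)$ for some $\mathcal I\subset\mathcal H$, where $\mathsf r$ is the true rank array. Since $|F_{\vartheta,\mathsf r}(\mathcal I)-F_{\vartheta,\mathsf r}(\mathcal I_0)|\le\frac18$, the two success probabilities differ by at most $\frac18+o(1)$. One large $L$ works for all of the finitely many $\vartheta$. ∎
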